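# HOW LOW CAN GRADIENT METHODS DRIVE THE ERROR IN GAUSSIAN REGRESSION?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The adaptive Krylov floor is the smallest error that $k$ gradient-style updates can reach on Gaussian regression with $n$ examples in $d$ dimensions. A recent study of in-context learning finds its asymptotic value for fixed $d$ and $k$ as $n\to\infty$. We evaluate the floor exactly for all $n\ge d>k\ge1$, as a finite sum plus one positive integral. This gives an elementary approximation with relative error $O(1/(n-d))$, uniformly in dimension and budget, and the sharp order in the remaining cases $n-d\le4$. We then remove the Krylov restriction. If $(n-d)/\log d\to\infty$, every randomized adaptive method using $k$ values and gradients has risk at least $1-o(1)$ times the floor, uniformly over all $k<d$. The leading constant is therefore optimal even when the risk is exponentially small. An explicit inequality covers all $n\ge d$ and $k\le d-3$.

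## 1 INTRODUCTION

How accurately can a regression prompt be solved with $k$ gradient evaluations? Anonymous (2026) uses this question to test explanations of in-context learning. A transformer whose risk lies below the floor $F^2_{n,d,k}$ of the Krylov family cannot belong to that family. The main theorem of that paper, Proposition 3, shows that the floor decreases in $n$ and that

$$F^2_{n,d,k}\sim\frac{\prod_{i=1}^k(d-i)}{n^k}\quad(d,k\text{ fixed},\ n\to\infty),\qquad F^2_{n,d,k}\le\min\Big\{1,\prod_{i=1}^k\frac{d-i}{n-i-1}\Big\}\quad(n>k+1). \tag{1}$$

Two gaps remain. First, the test is strongest when $n$ is close to $d$ and $k$ is large, where (1) says little. If $n-d$ is fixed and $k\approx\sqrt d$, its upper bound tends to one, although the floor has order $1/k$. Second, (1) concerns outputs in one Krylov space. It gives no lower bound for learned preconditioners, quasi-Newton updates, coordinatewise rules, or several starting points.

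This paper makes three contributions:

- **An exact floor.** Theorem 1 evaluates $F^2_{n,d,k}$ at every context length, dimension, and budget.
- **Uniform rates.** Theorem 2 replaces (1) by matching upper and lower bounds and finds a transition at $n-d=4$.
- **The same floor for arbitrary first-order methods.** Theorem 3 drops all restrictions on update directions and recovers the leading constant of the risk, for budgets up to $d-1$.

## 2 THE FLOOR AT EVERY BUDGET

### 2.1 Task, risk, and the Krylov floor

Let $X\in\mathbb R^{n\times d}$, the teacher $w\in\mathbb R^d$, and the query $q\in\mathbb R^d$ have independent $N(0,1)$ entries, and let $y=Xw$. A predictor $f$ has risk $\mathcal R(f)=d^{-1}\mathbb E(f-q^\top w)^2$. Put $S=X^\top X/n$ and $r=Sw$. Let $P_k$ be the orthogonal projector onto $\mathcal K_k=\operatorname{span}\{r,Sr,\dots,S^{k-1}r\}$. The floor is

$$F_k^2=F^2_{n,d,k}=\frac1d\,\mathbb E\|w-P_kw\|^2 .$$

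Throughout, $n\ge d>k\ge1$ and $a=n-d$. Define

$$\Phi(s)=\prod_{j=0}^k\frac{\Gamma\big(\frac{d-j}2+s\big)\,\Gamma\big(\frac{n-j}2-s\big)}{\Gamma\big(\frac{d-j}2\big)\,\Gamma\big(\frac{n-j}2\big)},\qquad -\frac{d-k}2<\operatorname{Re}s<\frac{n-k}2 .$$

### 2.2 An exact formula gives uniform rates

**Theorem 1 (Exact Gaussian floor).** *With the sum taken over integers $p$,*

$$dF_k^2=\sum_{1\le p<a/4}(a-4p)\,\Phi(p)+4\int_0^\infty\frac{\lambda\sinh2\pi\lambda}{\cosh2\pi\lambda-\cos(\pi a/2)}\,\Phi\Big(\frac a4+i\lambda\Big)\,d\lambda. \tag{2}$$

Every term is positive, because the gamma factors form conjugate pairs on $\operatorname{Re}s=a/4$. At $(n,d,k)=(40,20,8)$, the formula gives $F_k\approx0.02877$. The Monte Carlo value in Anonymous (2026, Table 14) is $0.02879$.

**Theorem 2 (Uniform size of the floor).**

*(i) If $a\ge5$, then*

$$\frac{a-4}{d}\cdot\frac{\rho}{1-\rho}\ \le\ F_k^2\ \le\ \frac{a-2}{d}\cdot\frac{\rho}{1-\rho},\qquad \rho=\prod_{j=0}^k\frac{d-j}{n-j-2}. \tag{3}$$

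*(ii) If $0\le a\le4$ and $\ell=\log\frac d{d-k}$, then, up to absolute constants,*

$$F_k^2\asymp\frac{(1-k/d)^{a^2/8}}{d\,\ell}\times\begin{cases}(1+\ell)^{1/2},&a=0,4,\\ (1+\ell)^{-1/2},&a=1,2,3.\end{cases} \tag{4}$$

Part (i) determines the leading constant whenever $n-d\to\infty$, however $d$ and $k$ vary. It contains the asymptotic in (1) as a special case. Part (ii) shows, for example, that a square system one update short of exact solution has floor of order $1/(d\sqrt{\log d})$. Appendix B proves both theorems.

## 3 THE FLOOR FOR ARBITRARY UPDATES

### 3.1 A rival limited only by its calls

Let $\mathcal L(z)=\frac12\|Xz-y\|^2$. A *call* at $z$ returns $\mathcal L(z)$ and $\nabla\mathcal L(z)$. A *$k$-call predictor* chooses $z_1,\dots,z_k\in\mathbb R^d$ in turn, each a measurable function of earlier replies and an independent random seed. It then receives $q$ and outputs any measurable function of what it has seen. Let $R_k^\star$ be the infimum of the risk over these predictors.

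The class includes BFGS, full-batch Adam, preconditioners learned on independent data or from earlier replies, restarts, and aggregation across runs. Every call counts toward the budget.

### 3.2 No first-order method improves the leading constant

**Theorem 3 (Floor for all first-order methods).** *Always $R_k^\star\le F_k^2$. Conversely:*

*(i) For all $n\ge d$ and $k\le d-3$,*

$$R_k^\star\ge\Big(1-\frac k{d-2}\Big)^7F_k^2. \tag{5}$$

*(ii) If $(n-d)/\log d\to\infty$, with $d$ bounded or not, then*

$$\min_{1\le k<d}\ \frac{R_k^\star}{F_k^2}\longrightarrow1. \tag{6}$$

Part (i) gives the leading constant for $k=o(d)$, and the order for $k\le(1-\varepsilon)(d-2)$, even when $n=d$. Part (ii) has no restriction on the budget. Combining it with (3) gives the following.

**Corollary 4 (Optimal risk).** *As $(n-d)/\log d\to\infty$, uniformly in $1\le k<d$,*

$$R_k^\star\sim\frac{n-d}{d}\cdot\frac\rho{1-\rho}.$$

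*In particular, the asymptotic in (1) holds for $R_k^\star$ with the same constant.*

The proof of Theorem 3 has three steps. Appendix A shows that revealing one extra scalar makes the posterior of $w$ Gaussian, whatever calls were made. Appendix C bounds the growth of that scalar, with a loss that is negligible over $o(d)$ calls. Appendix D treats the later calls. Once the error is polynomially small, the prior is nearly constant on the scale of the posterior, and a comparison that is exact for a constant prior applies.

## 4 RELATION TO PRIOR RESULTS

**Krylov methods on random matrices.** Paquette & Trogdon (2023) obtain the exact chi-square law of the MINRES residual and its limit for a fixed number of steps. Anonymous (2026) identifies the floor with the mean squared residual and deduces (1). Recursion (9) below is another form of their law. What is added here is the evaluation of its mean and the uniform bounds.

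**Related exact formulas.** The kernel in (2), and a corresponding transition, occur for the mean reciprocal of a Brownian exponential functional (Monthus & Comtet, 1994). Formula (2) is a finite-dimensional counterpart. It also resembles Zudilin's (2002) identity between nested Euler integrals and very-well-poised series. Our proof uses neither result.

**Bounds for general algorithms.** Celentano et al. (2020) find the optimal error of general first-order methods for a fixed number of iterations as $n,d\to\infty$ proportionally. Their model is broader in allowing noise, other priors, and separate products with $X$ and $X^\top$. Theorem 3 controls relative error and allows up to $d-1$ iterations.

Braverman et al. (2020) prove query lower bounds from the Wishart law of the unexplored block, an idea we use in Appendix A. Dereziński et al. (2026), building on Chewi et al. (2024), and Shamir (2026) determine the worst-case number of products for linear systems up to constant factors, in dimension at least of order $k^2$. A constant factor in the budget can change the risk exponentially. Theorem 3 compares risks at the same budget and on the given Gaussian task.

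**Attaining the floor.** It is known that values and gradients suffice to compute $P_kw$; see Goujaud et al. (2022). The new part of Theorem 3 is the lower bound.

## 5 DISCUSSION AND LIMITATIONS

**Consequence for the behavioral test.** At $(n,d,k)=(22,20,9)$, the explicit bound (15) gives $R_9^\star>5.86\times10^{-3}$. Anonymous (2026, Table 11) reports upper confidence bounds of $4.7472\times10^{-3}$ and $5.8457\times10^{-3}$ for its two transformers at $n=22$. Subject to the approximate coverage of those bounds, both models beat every nine-call predictor. Our finite bound does not reach the twelve updates excluded there for the Krylov family.

**Scope of the rival.** Calls may not depend on $q$. Methods that read $X$ directly, including Jacobi preconditioning and Newton-type matrix updates, are outside the class.

**What remains open.** We do not prove that $R_k^\star=F_k^2$ at finite parameters. When $n-d=O(\log d)$, only part (i) of Theorem 3 applies, and it weakens as $k/d\to1$. Theorems 1 and 2 have no such restriction.

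## 6 CONCLUSION

The Gaussian Krylov floor has an exact formula and a sharp order at every context length and budget. For budgets $o(d)$, or once the number of surplus examples is large compared with $\log d$, it is also the asymptotic risk of the best first-order method.

## A EVERY TRANSCRIPT HAS A CONDITIONALLY GAUSSIAN POSTERIOR

### A.1 Standard facts and notation

The proofs use four classical facts.

- *Bartlett decomposition.* Let $W$ be standard Wishart with $N$ degrees of freedom and let $u$ be a unit vector. Then $W=hh^\top+W'$ with $h=\alpha u+\xi$. Here $\alpha\sim\chi_N$, $\xi$ is standard Gaussian on $u^\perp$, and $W'$ is standard Wishart on $u^\perp$ with $N-1$ degrees of freedom. The three are independent.
- *Anderson's inequality.* For a centered Gaussian vector $\xi$ and fixed $b$, $\|\xi+sb\|$ is stochastically nondecreasing in $s\ge0$.
- *Harris's inequality.* Nonnegative, coordinatewise nondecreasing functions $f,g$ of independent variables satisfy $\mathbb E fg\ge\mathbb Ef\,\mathbb Eg$.
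- *Gaussian log-Sobolev and Pinsker inequalities.* If $\gamma$ is standard Gaussian and $\mu$ has a smooth positive density, then $\operatorname{TV}(\mu,\gamma)^2\le\frac14\mathbb E_\mu\|\nabla\log(d\mu/d\gamma)\|^2$.

Write $P_V$ for projection onto a subspace $V$. Let $A_j\sim\chi^2_{n-j}$ and $B_j\sim\chi^2_{d-j}$, $0\le j<d$, be independent of each other and of everything else.

Fix a predictor and condition on its seed. The reply at a point in the affine hull of earlier calls is already determined, so we may assume that the calls are affinely independent. Append one more such call, which the predictor ignores. Let $T_j$ be the transcript of the first $j$ calls, and define

$$V_j=\operatorname{span}\{z_i-z_1:i\le j\},\qquad E_j=\operatorname{span}\{w-z_i:i\le j\},\qquad \Delta_j(x)=\|P_{V_j^\perp}(x-z_1)\|^2,$$

$$H_j=\{x:\nabla\mathcal L(z_i)^\top(z_i-x)=2\mathcal L(z_i)\text{ for all }i\le j\}.$$

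Thus $w\in H_j$. Let $L_j$ be the direction space of $H_j$, and let $Q_j\preceq I$ be the operator on $L_j$ with $x^\top Q_jx=\|P_{V_j^\perp}x\|^2$. Inverses of operators on $L_j$ are extended by zero on $L_j^\perp$.

### A.2 Replies and posteriors

**Lemma 5.** *(a) For $0\le j\le k$, let $u_{j+1}$ be the unit vector along $P_{E_j^\perp}(w-z_{j+1})$. Given $T_j$, the next reply is equivalent to $(h_{j+1},h_{j+1}^\top w)$, where*

$$h_{j+1}=\alpha_{j+1}u_{j+1}+\xi_{j+1}.$$

*Given $(w,T_j)$, we have $\alpha_{j+1}\sim\chi_{n-j}$, and $\xi_{j+1}$ is an independent standard Gaussian on $E_{j+1}^\perp$. Moreover, $L_j=\{h_1,\dots,h_j\}^\perp$, $\dim L_j=d-j$, and $\mathbb R^d=E_j\oplus L_j$.*

*(b) For $1\le j\le k$, the density of $w$ on $H_j$ given $T_j$ is proportional to $e^{-\|x\|^2/2}\Delta_j(x)^{-(n-j)/2}$.*

*(c) Put $t_j=\alpha_{j+1}^2/\Delta_j(w)$. Given $(T_j,t_j)$, the density of $w$ on $H_j$ is proportional to $\exp\big(-\frac12\|x\|^2-\frac12t_j\Delta_j(x)\big)$.*

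*Proof.* We prove (a) and (b) together by induction. Apply the Bartlett decomposition successively, conditionally on $w$ and the past. This gives $X^\top X=\sum_{i\le j}h_ih_i^\top+W_j$, with $W_j$ conditionally Wishart on $E_j^\perp$ with $n-j$ degrees of freedom. With $e=w-z_{j+1}$,

$$-\nabla\mathcal L(z_{j+1})=\sum_{i\le j+1}h_i\,(h_i^\top e),\qquad 2\mathcal L(z_{j+1})=\sum_{i\le j+1}(h_i^\top e)^2 .$$

The terms with $i\le j$ are known and $h_{j+1}^\top e>0$, which proves the equivalence. The matrix $\big(h_i^\top(w-z_l)\big)$ is triangular with positive diagonal, which proves the claims about $L_j$.

For the first call, put $h=h_1$ and $s=h^\top(w-z_1)=\alpha_1\|w-z_1\|$. The law of $(h,s)$ given $w$ is proportional to

$$s_+^{\,n-1}e^{-\|h\|^2/2}\,\|w-z_1\|^{-(n-1)}\,\delta\big(s-h^\top(w-z_1)\big)\,dh\,ds .$$

The constraint is affine in $w$, so its coarea factor is constant on $H_1$. This proves (b) for $j=1$.

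For $j\ge1$, work in $V_j^\perp$, which has dimension $m+1$ with $m=d-j$. Put $\omega=P_{V_j^\perp}(w-z_1)$, and let $v$ be the unit vector along $P_{V_j^\perp}(z_1-z_{j+1})$. Since $E_j\cap L_j=\{0\}$, the map $w\mapsto\omega$ sends $H_j$ bijectively onto a hyperplane

$$\{\omega:g^\top\omega=c\},\qquad \|g\|=1,\quad c\ne0. \tag{7}$$

We have $\Delta_j=\|\omega\|^2$ and $\Delta_{j+1}=\|P_{v^\perp}\omega\|^2$. The latter vanishes at no more than one point of (7), so $u_{j+1}$ is almost surely well defined. It points along $P_{\omega^\perp}v$, whose squared length is $\Delta_{j+1}/\Delta_j$. Hence $\alpha_{j+1}=h^\top v\,(\Delta_j/\Delta_{j+1})^{1/2}$ for $h=h_{j+1}$. Also $h^\top w=h^\top z_1$, so $h$ alone carries the reply.

Lebesgue measure on $\omega^\perp$ is $\Delta_j^{1/2}\delta(h^\top\omega)\,dh$. The law of $h$ given $(w,T_j)$ is therefore proportional to

$$(h^\top v)_+^{\,n-j-1}e^{-\|h\|^2/2}\;\Delta_j^{(n-j)/2}\,\Delta_{j+1}^{-(n-j-1)/2}\;\delta(h^\top\omega)\,dh .$$

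Multiplying by the density at step $j$ cancels $\Delta_j$. The constraint is again affine in $w$, and (b) follows at step $j+1$.

Finally, given $(w,T_j)$, the density of $t_j$ is a constant times $\Delta_j^{(n-j)/2}t^{(n-j)/2-1}e^{-t\Delta_j/2}$. Multiplying by (b) proves (c). □

Revealing $t_k$ can only lower the Bayes risk, so every $k$-call predictor satisfies

$$d\,\mathcal R(f)\ge\mathbb E\operatorname{tr}(I+t_kQ_k)^{-1}. \tag{8}$$

We will reuse the coordinates (7). The projection $P_{V_j^\perp}$ identifies $L_j$ with $g^\perp$ and turns $Q_j$ into the identity. A functional $x\mapsto b^\top x$ on $L_j$ then has squared norm $b^\top Q_j^{-1}b$. Given $(T_j,t_j)$, the vector $\omega-cg$ is Gaussian on $g^\perp$ with precision $t_jI+K$, where $K\succ0$ and $\operatorname{tr}K=\operatorname{tr}Q_j^{-1}$.

### A.3 Krylov calls attain the floor

Take $z_1=0$ and $z_{j+1}=\nabla\mathcal L(z_j)$. By induction and Lemma 5(a), the first $j$ gradients are linearly independent and span $\mathcal K_j$. Hence $V_j=\mathcal K_{j-1}$ and $H_j=P_jw+\mathcal K_j^\perp$. The transcript determines $P_kw$, so $R_k^\star\le F_k^2$.

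By Lemma 5(c), $w-P_jw$ is conditionally centered Gaussian on $\mathcal K_j^\perp$ with covariance $I/(1+t_j)$. Here $t_j=\alpha_{j+1}^2/\|w-P_{j-1}w\|^2$. Thus $\|w-P_jw\|^2$ has the law of $D_j$, where

$$D_0=B_0,\qquad D_j=\frac{B_j}{1+A_j/D_{j-1}},\qquad dF_j^2=\mathbb ED_j. \tag{9}$$

Note that $D_j\le D_{j-1}B_j/A_j$. For $n-j\ge3$, Jensen's inequality for $x/(1+x)$ at $x=D_{j-1}/A_j$ gives

$$\frac{d-j}{\mathbb ED_j}\ge1+\frac{n-j-2}{\mathbb ED_{j-1}}. \tag{10}$$

## B EXACT FLOORS AND THEIR RATES

### B.1 Integration by parts gives a difference equation

Let all indices range over $0,\dots,k$, and set

$$\Pi=\prod_j\frac{B_j}{A_j},\qquad G_j=\prod_{i<j}B_i\prod_{i>j}A_i,\qquad G=\sum_jG_j,\qquad \pi_j=\frac{G_j}G .$$

Then $\mathbb E\Pi^s=\Phi(s)$, and unrolling (9) gives $D_k=G^{-1}\prod_jB_j$. Define $M(s)=\mathbb E[\Pi^sD_k]$. Since $D_k\le B_k$ and $D_k/\Pi\le A_0$, this function is analytic on $-1<\operatorname{Re}s<(n-k)/2$.

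**Lemma 6.** *For $0<\operatorname{Re}s<(n-k)/2$,*

$$M(s-1)-M(s)=(a-4s)\,\Phi(s). \tag{11}$$

*Proof.* The sum $\sum_j(A_j-B_j)G_j$ telescopes to $\prod A_j-\prod B_j$. Hence $D_k/\Pi-D_k=\sum_j(A_j-B_j)\pi_j$.

For $Z\sim\chi^2_N$, integration by parts gives $\mathbb E[Zf(Z)]=\mathbb E[Nf(Z)+2Zf'(Z)]$. Apply it to $f=\Pi^s\pi_j$, for which the boundary terms vanish in the stated strip:

$$\mathbb E[A_j\Pi^s\pi_j]=\mathbb E\Big[\Pi^s\pi_j\Big(n-j-2s-2\sum_{i<j}\pi_i\Big)\Big],$$

$$\mathbb E[B_j\Pi^s\pi_j]=\mathbb E\Big[\Pi^s\pi_j\Big(d-j+2s-2\sum_{i>j}\pi_i\Big)\Big].$$

Subtract and sum over $j$. The double sums cancel, and $\sum_j\pi_j=1$. □

### B.2 A contour integral proves Theorem 1

Integrate $\pi\cot(\pi s)M(s)$ around a tall rectangle with vertical sides at $-7/8$ and $1/8$. Its only pole is at $0$. Since $\log\Pi$ has a density, the horizontal sides vanish in the limit, by the Riemann–Lebesgue lemma and bounded convergence. Periodicity of the cotangent and (11) give

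$$dF_k^2=M(0)=\frac1{2i}\int_{\operatorname{Re}s=1/8}(4s-a)\cot(\pi s)\,\Phi(s)\,ds .$$

By Stirling's formula, $\Phi$ decays exponentially along vertical lines, so we may move the contour to $\operatorname{Re}s=a/4$. Each integer $1\le p<a/4$ contributes $(a-4p)\Phi(p)$. If $a/4$ is an integer, the singularity there is removable. On the new line, $\Phi(a/4+i\lambda)$ is even in $\lambda$, and

$$\cot\Big(\frac{\pi a}4+i\pi\lambda\Big)=\frac{\sin(\pi a/2)-i\sinh2\pi\lambda}{\cosh2\pi\lambda-\cos(\pi a/2)} .$$

The odd part of the integrand cancels, leaving (2). □

### B.3 Two estimates prove Theorem 2

**Part (i).** For $a\ge5$, equation (11) at $s=1$ reads $M(0)=(a-4)\rho+\mathbb E[\Pi D_k]$. Both $\Pi$ and $D_k$ are nondecreasing in each $B_j$ and each $1/A_j$. Harris's inequality gives $\mathbb E[\Pi D_k]\ge\rho M(0)$, and the lower bound follows.

For the upper bound, put $x_j=1/\mathbb ED_j+1/(a-2)$ and $x_{-1}=1/(a-2)$. Then (10) says that $x_j\ge\frac{n-j-2}{d-j}x_{j-1}$, and equality holds at $j=0$. Thus $x_k\ge1/((a-2)\rho)$, which is the claim.

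**Part (ii).** For $a\le4$ the sum in (2) is empty. Put $\beta_j=(n+d-2j)/4\ge1/2$ and $\sigma^2=\sum_{j=0}^k\psi'(\beta_j)$, where $\psi'$ is the trigamma function. On $x\ge1/2$ we have $\psi'(x)\asymp1/x$ and $\psi'(x)=1/x+O(x^{-2})$. Taylor's formula for $\log\Gamma$ therefore gives

$$\sigma^2\asymp\ell,\qquad \log\Phi(a/4)=-a^2\ell/8+O(1).$$

The product formula for the gamma function gives

$$\frac{\Phi(a/4+i\lambda)}{\Phi(a/4)}=\prod_{j=0}^k\prod_{l\ge0}\Big(1+\frac{\lambda^2}{(\beta_j+l)^2}\Big)^{-1}.$$

The numbers $(\beta_j+l)^{-2}$ sum to $\sigma^2$. The largest is at most $0.9\sigma^2$, because $(\beta_k+1)^{-2}\ge\beta_k^{-2}/9$. Their second elementary symmetric sum is therefore at least $\sigma^4/20$. So the ratio lies between $e^{-\sigma^2\lambda^2}$ and $(1+\sigma^4\lambda^4/20)^{-1}$.

For $a=0,4$, the kernel in (2) is $\lambda\coth\pi\lambda\asymp1+\lambda$. Its integral against the ratio has order $\sigma^{-1}+\sigma^{-2}$. For $a=1,2,3$, the kernel has order $\min(\lambda,\lambda^2)$, and the integral has order $\min(\sigma^{-2},\sigma^{-3})$. These give the two cases of (4). □

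## C A PRECISION RECURSION FOR ARBITRARY CALLS

### C.1 Calls cannot distort the geometry much

Let $\gamma_j=1$ if $n>d$. If $n=d$, let $\gamma_j=(d-1)/(d-j-1)$ and assume $j\le d-2$.

**Lemma 7.** *Both $\mathbb E\operatorname{tr}Q_j^{-1}$ and $\mathbb E\,w^\top Q_j^{-1}w$ are at most $d\gamma_j$.*

*Proof.* Condition on $w$, fix $b_0\in\mathbb R^d$, and define

$$b_i=b_{i-1}-\frac{u_i^\top b_{i-1}}{\alpha_i}h_i=P_{u_i^\perp}b_{i-1}-\frac{u_i^\top b_{i-1}}{\alpha_i}\xi_i .$$

Then $b_j\in E_j^\perp\subseteq V_j^\perp$ and $b_0-b_j\perp L_j$. For $x\in L_j$, this gives $(b_0^\top x)^2\le\|b_j\|^2\,x^\top Q_jx$. Hence $b_0^\top Q_j^{-1}b_0\le\|b_j\|^2$. Also,

$$\mathbb E\big[\|b_i\|^2\mid w,T_{i-1}\big]=\|b_{i-1}\|^2+(u_i^\top b_{i-1})^2\Big(\frac{d-i}{n-i-1}-1\Big).$$

So $\mathbb E[\|b_j\|^2\mid w]\le\gamma_j\|b_0\|^2$. Take $b_0=w$, or sum over an orthonormal basis. □

### C.2 The mean precision bounds the risk

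We prove Theorem 3(i). Let $\tau_j=\mathbb Et_j$, with $\tau_0=0$. Put $\kappa=d/(d-k)$ if $n>d$, and $\kappa=(d/(d-k))^2$ if $n=d$.

Fix $1\le j<k$, so that $m=d-j\ge4$. In the coordinates (7), choose an $(m-1)$-dimensional subspace $Z\subseteq g^\perp\cap v^\perp$. Then $\Delta_{j+1}\ge\|P_Z\omega\|^2$.

Condition on $(T_j,t_j)$ and on the remaining coordinate of $\omega$. Now $P_Z\omega$ is Gaussian with a precision $\Lambda$ satisfying $\operatorname{tr}\Lambda\le(m-1)t_j+\operatorname{tr}Q_j^{-1}$. Let $\xi$ be standard Gaussian on $Z$. By Anderson's inequality and Cauchy–Schwarz, the conditional mean of $1/\Delta_{j+1}$ is at most

$$\mathbb E\frac1{\xi^\top\Lambda^{-1}\xi}\le\mathbb E\frac{\xi^\top\Lambda\xi}{\|\xi\|^4}=\frac{\operatorname{tr}\Lambda}{(m-1)(m-3)} .$$

Since $d\gamma_j/(m-1)\le\kappa$, Lemma 7 yields

$$\tau_{j+1}\le\frac{n-j-1}{d-j-3}\,(\tau_j+\kappa). \tag{12}$$

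This also holds at $j=0$, because Anderson's inequality gives $\tau_1\le(n-1)/(d-2)$.

Define $s_0=\bar s_0=1$ and

$$s_j=1+\frac{n-j}{d-j-2}\,s_{j-1},\qquad \bar s_j=1+\frac{n-j-2}{d-j+1}\,\bar s_{j-1}. \tag{13}$$

By (12), $1+\tau_k\le\kappa s_k$. By (10), $dF_k^2\le(d-k)/\bar s_k$. Each coefficient for $\bar s$ is smaller than the corresponding one for $s$, so $\bar s_k/s_k$ is at least the product of their ratios:

$$\frac{\bar s_k}{s_k}\ge\frac{(d-k)(d-k-1)(d-k-2)(n-k-1)(n-k-2)}{d(d-1)(d-2)(n-1)(n-2)}\ge\Big(1-\frac k{d-2}\Big)^5 .$$

Now (8), $Q_k\preceq I$, and Jensen's inequality give

$$d\,\mathcal R(f)\ge\frac{d-k}{1+\tau_k}\ge\frac{d-k}{\kappa s_k}\ge\Big(1-\frac k{d-2}\Big)^7dF_k^2, \tag{14}$$

which proves (5). □

Solving (13) for $s_k$ also gives, for $n>d$ and $k\le d-3$,

$$R_k^\star\ge\frac{(a+3)(1-k/d)^2}{n\prod_{j=1}^k\frac{n-j}{d-j-2}-(d-k-3)}. \tag{15}$$

## D THE LEADING CONSTANT AT LATE BUDGETS

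Write $Y\succeq_\delta Y'$ if $\mathbb P(Y\le s)\le\mathbb P(Y'\le s)+\delta$ for all $s$. Errors add when these relations are chained. The relation is preserved by nondecreasing maps, including maps that use independent randomness. For nonnegative variables, comparing quantile functions and applying Cauchy–Schwarz gives

$$Y\succeq_\delta Y'\quad\Longrightarrow\quad \mathbb EY\ge\mathbb EY'-\sqrt{\delta\,\mathbb EY'^2}. \tag{16}$$

### D.1 A comparison for a constant prior

**Lemma 8.** *Let $g,v\in\mathbb R^{m+1}$ be unit vectors, with $m\ge2$. Let $c\ne0$ and $b\perp g$. Suppose that $\omega-cg$ is standard Gaussian on $g^\perp$. Put $h=\|\omega\|u+\xi$, where $u$ is the unit vector along $P_{\omega^\perp}v$ and, given $\omega$, $\xi$ is standard Gaussian on $\{\omega,v\}^\perp$. Define*

$$N=\sup\{(b^\top x)^2:\ x\perp g,\ x\perp h,\ \|P_{v^\perp}x\|\le1\}.$$

*Then $\|P_{v^\perp}\omega\|^2\,N\succeq_0\|b\|^2\chi^2_{m-1}$.*

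*Proof.* The case $b=0$ is trivial. The case $g\perp v$ follows by continuity in $v$, since almost surely $g,h$ are linearly independent and $h^\top v>0$. Changing the signs of $c$ and $g$ if needed, write $g=v\cos\phi+e\sin\phi$, with $e\perp v$ a unit vector and $0\le\phi<\pi/2$.

Subtract a multiple of $g$ from $b$ to obtain $b'\perp v$, and rescale both so that $\|b'\|=1$. Then $\|b\|^2=1-(b'^\top e)^2\sin^2\phi$. Use hats for unit vectors, and put

$$\omega'=P_{v^\perp}\omega,\qquad \nu=\|\omega'\|\,g-h\cos\phi .$$

Since $h^\top v=\|\omega'\|$ and $h\perp\omega$, we have $\nu\perp v$ and $\nu^\top\hat\omega'=c$.

The map $P_{v^\perp}$ is a bijection from $g^\perp$ to $v^\perp$. On $g^\perp$, the constraint $x\perp h$ is the same as $x\perp\nu$. Hence $N=1-(b'^\top\hat\nu)^2$.

The joint law of $(\omega',\nu)$ on $v^\perp\times v^\perp$ is proportional to $e^{-\|h\|^2/2}\delta(\nu^\top\hat\omega'-c)\,d\omega'\,d\nu$, because $\|h\|^2=\|\omega\|^2+\|\xi\|^2$. Exchange the two directions by setting

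$$Y=\|\omega'\|\,\hat\nu,\qquad \zeta=\|\nu\|\,\hat\omega' .$$

Polar coordinates show that this map preserves Lebesgue measure. Expanding $h=(\|\omega'\|g-\nu)/\cos\phi$, the law becomes proportional to

$$\exp\Big(-\frac{\big\|Y-\|\zeta\|\,e\sin\phi\big\|^2}{2\cos^2\phi}-\frac{\|\zeta\|^2}2\Big)\,\delta(\zeta^\top\hat Y-c)\,dY\,d\zeta .$$

Integrating over the direction of $\zeta$ produces a factor that depends only on $\|\zeta\|$. It follows that $\|\zeta\|^2\sim c^2+\chi^2_{m-1}$ and that, given $\|\zeta\|$,

$$Y\sim N\big(\|\zeta\|\,e\sin\phi,\ I_m\cos^2\phi\big).$$

The quantity to be bounded is $\|\omega'\|^2N=\|P_{b'^\perp}Y\|^2$. Given $\|\zeta\|$, this is the squared norm of an isotropic Gaussian in dimension $m-1$. Its mean has length $s\|\zeta\|$, where $s=\|P_{b'^\perp}e\|\sin\phi$.

By Anderson's inequality, replacing $c$ by $0$ decreases this squared norm stochastically. By rotation invariance, the resulting law is that of $\|s\xi'+\xi''\cos\phi\|^2$, with $\xi',\xi''$ independent standard Gaussians in $\mathbb R^{m-1}$. This law is $(s^2+\cos^2\phi)\chi^2_{m-1}=\|b\|^2\chi^2_{m-1}$. □

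### D.2 The comparison transfers to the Gaussian prior

Assume $a\ge4$. Fix $0<\varepsilon<1$ and set

$$\Theta=\frac d{\varepsilon^2},\qquad \eta=\frac{\varepsilon^7}{2d^2},\qquad U_j=\frac{q^\top Q_j^{-1}q}{t_j},\qquad U^\star=q^\top(I+t_kQ_k)^{-1}q .$$

By (8), $d\,\mathcal R(f)\ge\mathbb EU^\star$.

**Lemma 9.** *For $1\le j<k$,*

$$U_{j+1}\succeq_{4\varepsilon}\min(U_j,\eta)\,\frac{B_{j+1}}{A_{j+1}} .$$

*Also, $(1+\varepsilon)U^\star\succeq_{2\varepsilon}\min(U_k,\eta)$.*

*Proof.* We have $U_{j+1}=\Delta_{j+1}\,q^\top Q_{j+1}^{-1}q/\alpha_{j+2}^2$. The denominator has the law of $A_{j+1}$ and is independent of $(w,T_{j+1},q)$. Split according to the size of $t_j$.

*Large precision.* Condition on $(T_j,t_j,q)$ with $t_j\ge\Theta$. By Lemma 5(c), the density of $\sqrt{t_j}(\omega-cg)$ relative to the standard Gaussian is proportional to $e^{-\|w\|^2/2}$. Its logarithmic gradient has squared norm $w^\top Q_j^{-1}w/t_j$. By the log-Sobolev and Pinsker inequalities, Jensen's inequality, and Lemma 7, the total variation distance integrated over $\{t_j\ge\Theta\}$ is at most $\frac12\sqrt{d/\Theta}=\varepsilon/2$.

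Replace this conditional law by the standard Gaussian. Since $\alpha_{j+1}=\|\sqrt{t_j}\,\omega\|$, Lemma 8 applies to $\sqrt{t_j}\,\omega$. Take $b$ to represent the functional $q$ on $L_j$, so that $\|b\|^2=q^\top Q_j^{-1}q$ and $N=q^\top Q_{j+1}^{-1}q$. Under the replaced law, $U_{j+1}\succeq_0U_jB_{j+1}/A_{j+1}$.

*Small precision.* The variable $\Delta_{j+1}$ is at least the square of a coordinate of $\omega$ orthogonal to $g$ and $v$. Given $(T_j,t_j)$, that coordinate is Gaussian with variance at least $1/(t_j+\operatorname{tr}Q_j^{-1})$. Hence

$$\mathbb P\Big(t_j<\Theta,\ \Delta_{j+1}\le\frac{\varepsilon^4}{2d}\Big)\le\sqrt{\frac{\varepsilon^4}{2d}(\Theta+d)}\le\varepsilon .$$

Each of the bounds $\|P_{L_{j+1}}q\|^2\ge\varepsilon^2$ and $B_{j+1}\le d/\varepsilon$ fails with probability at most $\varepsilon$. Since $Q_{j+1}\preceq I$, we get $\Delta_{j+1}\,q^\top Q_{j+1}^{-1}q\ge\eta B_{j+1}$ on $\{t_j<\Theta\}$, outside an event of probability $3\varepsilon$. Adding the two cases proves the first claim.

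For the second claim, discard an event of probability at most $2\varepsilon$ so that $\operatorname{tr}Q_k^{-1}\le d/\varepsilon$ and $\|P_{L_k}q\|^2\ge\varepsilon^2$. If $t_k\ge\Theta$, then $I\preceq\varepsilon t_kQ_k$, so $(1+\varepsilon)U^\star\ge U_k$. Otherwise $U^\star\ge\varepsilon^2/(1+\Theta)\ge\eta$. □

### D.3 Joining the two phases proves Theorem 3(ii)

Fix $1\le j_0\le k$ and put $\mu=dF_{j_0}^2$. Choose $C>0$ with $C\mu\le\varepsilon\eta$, and let $J=\prod_{j=j_0+1}^kB_j/A_j$.

Each factor of $J$ has mean at most one. By the maximal inequality for nonnegative supermartingales, all partial products are at most $1/\varepsilon$ with probability at least $1-\varepsilon$. Iterate Lemma 9 starting from $\min(U_{j_0},C\mu)$. On that event, truncation at $\eta$ never takes effect. The errors total at most $(4(k-j_0)+3)\varepsilon\le4d\varepsilon$, so

$$(1+\varepsilon)U^\star\succeq_{4d\varepsilon}\min(U_{j_0},C\mu)\,J .$$

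Since $a\ge4$,

$$\frac{\mathbb EJ^2}{(\mathbb EJ)^2}=\prod_{j=j_0+1}^k\frac{d-j+2}{d-j}\cdot\frac{n-j-2}{n-j-4}\le\Big(\prod_{i=1}^{d-2}\frac{i+2}i\Big)^2\le\frac{d^4}4 .$$

By (9), $dF_k^2\le\mu\,\mathbb EJ$. Therefore (16) gives

$$(1+\varepsilon)\frac{\mathcal R(f)}{F_k^2}\ \ge\ \mathbb E\min\Big(\frac{U_{j_0}}\mu,\,C\Big)-C\,d^{5/2}\sqrt\varepsilon . \tag{17}$$

Take any sequence of parameters and predictors with $a/\log d\to\infty$. By passing to subsequences, it suffices to treat two cases.

**The dimension tends to infinity.** Choose

$$C=d,\qquad \varepsilon=d^{-9},\qquad j_0=\Big\lceil\frac{77\log d}{\log((n-2)/d)}\Big\rceil .$$

Then $j_0=O(\log d+d\log d/a)=o(d)$. If $k\le j_0$, inequality (5) gives the claim.

Otherwise, (9) gives $\mu\le d\,(d/(n-2))^{j_0}\le d^{-76}$. So $C\mu\le d^{-74}/2=\varepsilon\eta$, and (17) applies. Using $Q_{j_0}\preceq I$, the independence of $q$, and (14) at budget $j_0$,

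$$\mathbb E\frac\mu{U_{j_0}}\le\frac{\mu\,\tau_{j_0}}{d-j_0-2}\le1+o(1).$$

By Jensen's inequality, the first term on the right of (17) is at least $(\mathbb E[\mu/U_{j_0}]+1/C)^{-1}\ge1-o(1)$. The subtracted term is $1/d$.

**The dimension is fixed.** Then $n\to\infty$. Take $j_0=1$ and fix $C$ and $\varepsilon$. Since $\mu\le d(d-1)/(n-3)$, inequality (17) applies for large $n$. Here $Q_1=I$, so

$$U_1=\frac{\|P_{L_1}q\|^2\,\|w-z_1\|^2}{\alpha_2^2}\succeq_0\frac{B_0B_1}{A_1}.$$

The lower limit of the right side of (17) is thus at least

$$\mathbb E\min\Big(\frac{B_0B_1}{d(d-1)},\,C\Big)-C\,d^{5/2}\sqrt\varepsilon .$$

Let $\varepsilon\to0$ and then $C\to\infty$. The limit is one.

In both cases $\liminf\mathcal R(f)/F_k^2\ge1$. Together with $R_k^\star\le F_k^2$, this proves (6). □
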